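\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Eb}{\mathsf{E}}
\newcommand{\PFA}{\mathsf{PFA}}
\newcommand{\ADD}{\mathsf{ADD}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hT}{\widehat T}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Quickest Change Detection in Dependent Gaussian Streams under Product Priors:
A Polynomial-Time $(9/4+\varepsilon)$-Approximation}
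\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ dependent Gaussian data streams with a known covariance undergo a change in mean
at a random time. The amplitudes of the change are bounded, independent across streams, and may be zero.
The mixture Shiryaev statistic factorizes when the streams are independent, but in general it is a sum
over $2^N$ patterns. We replace it by a statistic obtained from a convex program.
Assume that the prior of the change point has an exponential tail, that the information matrix grows
linearly in time, and that the information rates of single streams are uniformly bounded.
Then, for every $\varepsilon>0$, the resulting procedure runs in polynomial time, has probability of false
alarm at most $\alpha$, and has average delay at most $9/4+\varepsilon$ times the minimum over all such
procedures, efficient or not, plus a constant independent of $N$ and $\alpha$.
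No sparsity, decay of correlations or bound on the condition number is required.
We also show that if sparse noisy parities are exponentially pseudorandom, then no polynomial-time
procedure is first-order optimal throughout this class of models.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a surveillance system with many sensors, one seldom knows which sensors a change will affect or how
strongly. The usual remedy is to average the likelihood ratio over the unknown pattern $\mathcal B$ of
affected streams and over the unknown post-change parameter $\theta$.
Tartakovsky~\cite{T18}, building on the general theory in~\cite{Lai,TV}, showed that the Shiryaev procedure
based on this double mixture is first-order optimal as the probability of false alarm $\alpha$ vanishes.
Its delay is asymptotic to $|\log\alpha|/(I_{\mathcal B,\theta}+\mu)$, where $I_{\mathcal B,\theta}$ is an
information number and $\mu$ is the tail exponent of the prior of the change point.
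In that theory the number of streams $N$ is fixed, and the streams may be dependent.

The same paper points out an obstacle. If the streams are independent and are affected independently,
the mixture is a product of $N$ factors. For dependent streams this factorization is lost, and one is left
with $2^N$ terms \cite[Section~2.2]{T18}. The obstacle matters only when $N$ is large. In that case the formula above
is no longer reliable either, because it neglects the cost of not knowing the pattern.
The question is therefore the following. \emph{How much delay must be given up in order to monitor many
dependent streams in polynomial time?}

For independent streams, scalable procedures were proposed by Mei~\cite{Mei}, Xie and Siegmund~\cite{XS},
and Chen, Wang and Samworth~\cite{CWS}. Fellouris and Sokolov~\cite{FS} proved second-order optimality for
fixed $N$. Chan~\cite{Chan} and Gong, Kipnis and Xie~\cite{GKX} obtained sharp delays for sparse changes as
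$N\to\infty$. Recent surveys are \cite{HK,TS}. Cao et al.~\cite{Cao} used convex optimization to design
affine and quadratic change detectors. For dependent noise, fixed-sample optimality results for sparse
signals rely on the structure of the covariance, such as polynomial decay (Hall and Jin~\cite{HJ}),
equicorrelation (Kotekal and Gao~\cite{KG}), or an incoherent or random design in the equivalent regression
problem \cite{ACP,ITV}. We are not aware of a published guarantee that compares an efficient procedure with
the optimal one uniformly over the dimension, the correlation structure, the sparsity and the false alarm level.

We answer the question, up to the value of a constant, for mean changes in Gaussian noise with a known
covariance. The amplitudes in the streams have a product prior with bounded support.
The prior of the change point has an exponential tail, the information matrix grows linearly, and the
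information rates of single streams are bounded. There are two results.

First, an explicit polynomial-time procedure $\hT$ with probability of false alarm at most $\alpha$ has
average detection delay
\begin{equation}\label{intro}
\ADD(\hT)\le\Big(\frac94+\varepsilon\Big)\inf_{T:\ \PFA(T)\le\alpha}\ADD(T)+C .
\end{equation}
The constant $C$ does not depend on $N$ or $\alpha$. It depends on the covariance and on the prior of the
amplitudes only through the bounds in the assumptions. The change may be sparse or dense, and the streams may
be heterogeneous. The proof uses no formula for the infimum in \eqref{intro}.

Second, under a cryptographic assumption on sparse noisy parities, the factor in \eqref{intro} cannot be
brought arbitrarily close to one by any polynomial-time procedure. This holds even when the noise is white in time and the
size of the shift is known. Thus dependence has a computational price, and in this class of models the price
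is bounded by a universal factor.

The procedure is built from the statistic that one would use for independent streams. We take the Moreau
envelope of its logarithm. This is a convex relaxation of the naive mean-field bound on the
mixture likelihood ratio. Mukherjee and Sen~\cite{MS} proved that the mean-field bound is accurate when the
off-diagonal part of the information matrix has small Frobenius norm. We do not need accuracy.
Our main observation (Lemma~\ref{lem:key}) is that, for any design, multiplying the signal by $3/2$
compensates for the error of the relaxation, up to one term that can be controlled separately.
This increase of the signal corresponds to $9/4$ times as many observations.

Section~\ref{sec:model} describes the model and the procedure, and Section~\ref{sec:problem} states the problem
and the assumptions. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in
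Section~\ref{sec:upper}. Sections~\ref{sec:ex} and~\ref{sec:disc} contain examples and remarks.
The fixed-sample inequalities are proved in the Appendix.

\section{A dependent multistream model and a detection procedure based on a convex program}\label{sec:model}

\subsection{The model}

The observations are
\[
X_j(t)=\theta_j\,s_j(t-\nu)\,\mb 1_{\{t>\nu\}}+Z_j(t),\qquad j=1,\dots,N,\quad t\ge1 .
\]
The signal shapes $s_j$ are known and $s_j(1)\neq0$. The noise $\{Z_j(t)\}$ is centered Gaussian, with known
nonsingular finite-dimensional covariances. It may be dependent across streams and in time.
The vector $\theta\in\Rr^N$ has prior distribution $W$, and the affected streams are those with $\theta_j\ne0$.
The change point has prior $\pi_k=\Pb(\nu=k)$, $k\ge0$, and $\nu$, $\theta$ and the noise are independent. Put
\[
\Pi(n)=\Pb(\nu\ge n),\qquad \psi(n)=-\log\Pi(n).
\]

Write $\Pb_{k,\theta}$ for the law of the data given $\nu=k$ and $\theta$, and $\Pb_\infty$ for the law with no
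change. On the first $k+n$ observations,
\begin{equation}\label{LLR}
\log\frac{\dd\Pb_{k,\theta}}{\dd\Pb_\infty}
=\ip{J(k,n)^{1/2}\theta}{Y(k,n)}-\tfrac12\theta^\top J(k,n)\theta .
\end{equation}
Here $J(k,n)$ is the positive definite information matrix and $Y(k,n)\in\Rr^N$ is a linear function of the
data. The law of $Y(k,n)$ is $\Nc(0,I)$ under $\Pb_\infty$ and $\Nc(J(k,n)^{1/2}\theta,I)$ under $\Pb_{k,\theta}$.
Throughout, $\xi$ and $\xi'$ are standard normal vectors independent of everything else.

\subsection{The statistic for one window}\label{ssec:stat}

Let $W=W_1\otimes\dots\otimes W_N$, where $W_j$ is supported on an interval of length $\ell_j$.
Given $a_1,\dots,a_N\in\Rr^N$, set $S=\sum_j\theta_ja_j$. The likelihood ratio of $S+\xi$ against $\xi$ is
\[
\Lambda(y)=\int\exp\{\ip Sy-\|S\|^2/2\}\,W(\dd\theta).
\]
We construct a substitute for $\Lambda$. It depends on $\kappa\in(0,1]$, $\delta\in(0,1/3]$ and a level $b$ with
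$\delta b\ge13$. Put
\[
c=1+\kappa/2,\qquad r=\lfloor\delta b\rfloor-1 .
\]
The main case is $\kappa=1$, $c=3/2$.

We first set aside a few dominant directions. Let $u_j=\theta_j-\Eb\theta_j$ and $v_j=\Eb u_j^2$, and let
$\gamma_1,\dots,\gamma_N$ be the eigenvalues of $\Gamma=\sum_jv_ja_ja_j^\top$.
If $\Gamma$ has rank at most $r$, let $U$ be the span of $\Eb S$ and the range of $\Gamma$, and let $M=0$.
Otherwise choose $\lambda>0$ such that
\[
\sum_i\min(\gamma_i/\lambda,1)^2=r .
\]
Let $U$ be the span of $\Eb S$ and the eigenvectors with $\gamma_i>\lambda$. Let $M$ have the same eigenvectors as
$\Gamma$, with eigenvalues $\min(\gamma_i/\lambda,\lambda/\gamma_i)$.
In both cases $\dim U\le r+1\le\delta b$, and $P$ denotes the orthogonal projection onto $U^\perp$.
In the second case the definitions give
\begin{equation}\label{M}
0\preceq M\preceq I,\quad \tr M^2\le r,\quad M\Gamma\preceq\lambda I,\quad \tr M\Gamma=\lambda r,\quad
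\|P\Gamma P\|_F^2\le\lambda^2r .
\end{equation}

Next let $g_j=Pa_j$, so that $PS=\sum_ju_jg_j$, and define
\begin{align}
f(z)&=\sum_{j=1}^N\log\int\exp\big\{u_j\ip{g_j}z-u_j^2\|g_j\|^2/2\big\}\,W_j(\dd\theta_j),\label{f}\\
G(y)&=\min_{z\in\Rr^N}\big\{\kappa f(z)+\|y-z\|^2/2\big\}.\label{G}
\end{align}
If the $g_j$ were orthogonal, $f$ would be the logarithm of the mixture likelihood ratio of the projected data.
Both $f$ and $G$ are convex and Lipschitz, and $G(y)=G(Py)$. Finally, put
\begin{equation}\label{Lhat}
\begin{gathered}
\Lambda_1(y)=\delta^{(\dim U)/2}\exp\Big\{\frac{1-\delta}2\|y-Py\|^2+G(y)\Big\},\qquad
\Lambda_2(y)=\det(I-M/2)^{1/2}\,e^{y^\top My/4},\\
\hL(y)=\tfrac12\big(\Lambda_1(y)+\Lambda_2(y)\big).
\end{gathered}
\end{equation}

\subsection{The stopping rule}

Given $\alpha\in(0,1)$, let
\[
b=|\log\alpha|,\qquad H=\min\{n\ge1:\Pi(n)\le\alpha/2\},\qquad A=2H/\alpha .
\]
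For $k\ge0$ and $m\ge1$, let $a_1,\dots,a_N$ be the columns of $c^{-1}J(k,m)^{1/2}$, and let $\hL(k,m)$ be the
statistic \eqref{Lhat} evaluated at $Y(k,m)$. With this scaling, $Y(k,m)$ has the law of $cS+\xi$ under
$\Pb_{k,\theta}$. Our procedure is the Shiryaev-type rule
\begin{equation}\label{That}
\hT=H\wedge\inf\Big\{n\ge1:\ \frac1{\Pi(n)}\sum_{k=0}^{n-1}\pi_k\,\hL(k,n-k)\ge A\Big\}.
\end{equation}
If $\delta b<13$, we set $\hT=H$.

\section{The optimality problem and assumptions}\label{sec:problem}

For a stopping time $T$, possibly randomized, define
\begin{gather*}
\PFA(T)=\sum_k\pi_k\Pb_\infty(T\le k)=\Eb_\infty\Pi(T),\\
\ADD_\theta(T)=\sum_k\pi_k\Eb_{k,\theta}(T-k)^+,\qquad \ADD_W(T)=\int\ADD_\theta(T)\,W(\dd\theta).
\end{gather*}
Conditioning on $T>\nu$ would only divide the delays by $1-\PFA(T)$.
Let $\Cc(\alpha)=\{T:\PFA(T)\le\alpha\}$. Since $\Pi$ is nonincreasing,
\begin{equation}\label{level}
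\Pb_\infty(T\le n)\le\PFA(T)\,e^{\psi(n)} .
\end{equation}
We wish to approach $\inf_{T\in\Cc(\alpha)}\ADD_W(T)$, uniformly in $N$, with an amount of computation that is
polynomial in $N$ and $b$. The following conditions are used.

\medskip
\noindent$\mb{CP}$. \emph{The prior $\pi$ is fixed, and $\psi(n)/n\to\mu\in(0,\infty)$.}

\smallskip
\noindent$\mb C_1$. \emph{There are a matrix $J$ and an integer $n_0\ge0$ such that
$(n-n_0)J\preceq J(k,n)\preceq(n+n_0)J$ for all $k\ge0$ and $n\ge1$.}

\smallskip
\noindent$\mb C_2$. \emph{$W$ is a product measure as in Subsection~\ref{ssec:stat}, and $\ell_j^2J_{jj}\le L$ for all $j$.}

\medskip
Condition $\mb{CP}$ is the tail condition of \cite{T18} with $\mu>0$. It implies, as $b\to\infty$,
\begin{equation}\label{tail}
\mu H=b+o(b),\qquad \max_{n\le H}|\psi(n)-\mu n|=o(b).
\end{equation}
Under $\mb C_1$ the information number of a change $\theta$ is $\theta^\top J\theta/2$.
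If each stream is either unaffected or shifted by a known amount, $\mb C_2$ says that a change confined to one
stream has information number at most $L/2$. The off-diagonal entries of $J$ are subject to no further condition.

\section{An asymptotic lower bound for polynomial-time procedures}\label{sec:lower}

Consider a sequence of models with $N\to\infty$. We call a sequence of stopping times \emph{efficient} if the
event $\{T\le n\}$ is decided by a randomized Boolean circuit of size polynomial in $N+n$, which reads the
observations to polynomially many binary digits. The circuit may depend on the model and on $\alpha$ in any way,
so unlimited preprocessing is allowed.

Let $h(p)=-p\log p-(1-p)\log(1-p)$. We use the following hypothesis on sparse noisy parities.

\medskip
\noindent$\mb{SP}$. \emph{There are an integer $\omega$, numbers $p\in(0,1/2)$ and $\eta>0$, and, for all large $m$,
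matrices $B\in\{0,1\}^{m\times d}$ with at most $\omega$ ones in every row and column and with
$d\log2+mh(p)\le m/20$, such that the following holds. Let $\mb x$ be uniform on $\{0,1\}^d$, and let $\mb e$ be an
independent vector of $m$ i.i.d.\ Bernoulli$(p)$ variables. Then every sequence of circuits of polynomial size
distinguishes $B\mb x+\mb e \pmod 2$ from a uniform string with advantage at most $e^{-\eta m}$ for all large $m$.}

\medskip
This hypothesis is unproved. It is an instance of Alekhnovich's assumption~\cite{Al} in the exponential form
used by Applebaum et al.~\cite{ADINZ}, with $B$ taken from an expander graph.

\begin{theorem}\label{th:lower}
Assume $\mb{CP}$ and $\mb{SP}$. There are $c_0>0$ and a sequence of models and levels $\alpha$, indexed by $m$,
with $N\asymp|\log\alpha|\asymp m$, that have the following properties.
The noise is i.i.d.\ in time, $s_j\equiv1$, the $\theta_j$ are independent with values in $\{0,1\}$, and
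$\mb C_1$, $\mb C_2$ hold with $n_0=0$, $L=1$. Moreover,
\[
\inf_{T\in\Cc(\alpha)}\ADD_W(T)\le(1+o(1))\,m,
\]
whereas every efficient sequence $T\in\Cc(\alpha)$ satisfies $\ADD_W(T)\ge(1+c_0-o(1))\,m$.
\end{theorem}

The use of average-case hardness for detection problems goes back to Berthet and Rigollet~\cite{BR}, and error
exponents of efficient tests are studied in~\cite{Mey}. The idea here is that an efficient procedure cannot
distinguish the signal from one of larger entropy. It must therefore raise an alarm on too large a set.

\begin{proof}
\emph{Step 1: the model.} Fix a power of two $Q$ with $\omega/Q\le\min(\eta/2,0.01)$.
Let $\mb u$ be uniform on $\{0,\dots,Q-1\}^m$ and independent of $(\mb x,\mb e)$.
Let $\theta$ consist of $\mb x$, $\mb e$ and the binary digits of $\mb u$. These are
$N=d+m+m\log_2Q$ independent bits. Over the reals, define a linear map $K$ and the noise covariance $\Sigma$ by
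\[
\mb w=K\theta=B\mb x+\mb e+2\mb u,\qquad \Sigma^{-1}=J=\frac{64K^\top K+N^{-2}I}{m}.
\]
Then $J(k,n)=nJ$ and $\max_jJ_{jj}=O(1/m)$. Put $E_*=32\,\Eb\|\mb w\|^2/m$, so that
$32(Q-1)^2\le E_*\le32(2Q+\omega)^2$. Changing one bit of $\theta$ changes $\|\mb w\|^2$ by $O(1)$.
Hence $\Var\|\mb w\|^2=O(m)$ and $32\|\mb w\|^2=E_*m+o_\Pb(m)$. Set
\[
b=|\log\alpha|=m\,(E_*-\log Q-0.06+\mu),\qquad c_0=\frac{0.05}{32(2Q+\omega)^2+\mu}.
\]

\emph{Step 2: the exact mixture.} Let $T^*$ be the rule \eqref{That} with the exact mixture likelihood ratio in
place of $\hL(k,n-k)$. By Markov's inequality, $\PFA(T^*)\le H/A+\Pi(H)\le\alpha$.
Fix $k$ with $\pi_k>0$, and keep only the term of the true $\theta$ in the mixture at time $k+m$.
By \eqref{LLR}, the logarithm of this term is
\[
\log W\{\theta\}+E_*m+o_\Pb(m)\ge m(E_*-\log Q-0.05)+o_\Pb(m).
\]
The rule stops if this exceeds $\log A-\psi(k+m)-\log\pi_k=m(E_*-\log Q-0.06)+o(m)$.
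Thus $T^*\le k+m$ with probability tending to one. Since $T^*\le H=O(m)$, dominated convergence in $k$ gives
$\ADD_W(T^*)\le(1+o(1))m$.

\emph{Step 3: simulation of an efficient rule.} Let $T\in\Cc(\alpha)$ be efficient, fix $k$, and put
$n=\lfloor(1+c_0)m\rfloor$. It suffices to show that $\int\Pb_{k,\theta}(T\le k+n)\,W(\dd\theta)\to0$.
Suppose instead that this probability is at least $2\eta_0>0$ along a subsequence.

Let $a=8\sqrt{n/m}$, $y=a\mb w+\xi\in\Rr^m$ and $y'=\sqrt{n/m}\,\theta/N+\xi'\in\Rr^N$. The vector
$aK^\top y+\sqrt{n/m}\,y'/N$ has law $\Nc(nJ\theta,nJ)$, as does the sufficient statistic $J(k,n)^{1/2}Y(k,n)$.
The first $k+n$ observations can therefore be generated as a linear function of $(y,y')$ plus independent
Gaussian noise whose law does not involve $\theta$. Replacing $y'$ by $\xi'$ changes their law by $O(N^{-1/2})$ in
total variation, and does not change it when $\theta=0$. After this replacement, let $\varphi(y)$ be the conditional
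probability of $\{T\le k+n\}$ given $y$. By \eqref{level},
\begin{equation}\label{null-up}
\Eb\varphi(\xi)=\Pb_\infty(T\le k+n)\le\exp\{-m(E_*-\log Q-0.06-c_0\mu+o(1))\}.
\end{equation}
Let $\varphi_1$ be $\varphi$ multiplied by the indicator of the ball
$\|y\|^2\le m\,(2(1+c_0)E_*+1.02)$. The vector $a\mb w+\xi$ lies in this ball with probability tending to one.
Hence $\Eb\varphi_1(a\mb w+\xi)\ge\eta_0$ for large $m$ in the subsequence.

\emph{Step 4: use of pseudorandomness.} Let $\mb u'$ be uniform on $\{0,\dots,Q+\omega-1\}^m$. For
$\mb z\in\{0,1\}^m$ put
\[
\chi(\mb z)=\Eb\,\varphi_1\big(a(\mb z+2\mb u')+\xi\big).
\]
First take $\mb z=B\mb x+\mb e\pmod2$. Given $(\mb x,\mb e)$, the vector $\mb w$ is uniform on $Q^m$ of the
$(Q+\omega)^m$ values of $\mb z+2\mb u'$. Therefore $\Eb\chi(\mb z)\ge\eta_0e^{-\omega m/Q}$.

Up to an error $e^{-\eta m}$, $\chi(\mb z)$ is the acceptance probability of a randomized circuit of polynomial size.
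Indeed, given $\mb z$ and $\mb u'$, the simulated observations are Gaussian with polynomially bounded means,
variances and inverse variances. Polynomially many extra digits thus reproduce the digits read by $T$, and the
indicator of the ball, except with that probability. Hypothesis $\mb{SP}$ also covers randomized circuits, since their
coins can be fixed. It gives, for uniform $\mb z$,
\[
\Eb\chi(\mb z)\ge\eta_0e^{-\omega m/Q}-3e^{-\eta m}\ge e^{-0.01m-o(m)}.
\]

For uniform $\mb z$, the vector $\mb z+2\mb u'$ is uniform on $\{0,\dots,2(Q+\omega)-1\}^m$.
Since $a\ge8$, we have $\sup_t\sum_{i\in\mathbb Z}e^{-(t-ai)^2/2}\le e^{0.01}$. So the density of
$a(\mb z+2\mb u')+\xi$ is at most $(2\pi)^{-m/2}(2Q)^{-m}e^{0.01m}$. On the ball, the density of $\xi$ is at least
$(2\pi)^{-m/2}e^{-m((1+c_0)E_*+0.51)}$. Comparing the two densities and using $\log2>0.69$, we obtain
\[
\Eb\varphi(\xi)\ge\Eb\varphi_1(\xi)\ge\exp\{-m((1+c_0)E_*-\log Q-0.16+o(1))\}.
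\]
This contradicts \eqref{null-up}, because $c_0(E_*+\mu)\le0.05$.
\end{proof}

\section{Optimality of the procedure $\hT$ up to a universal factor}\label{sec:upper}

\subsection{False alarms and computational cost}

\begin{lemma}\label{lem:pfa}
For every $\alpha\in(0,1)$, the procedure $\hT$ belongs to $\Cc(\alpha)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:null} in the Appendix gives $\Eb_\infty\hL(k,m)\le1$. By Markov's inequality,
$\Pb_\infty(\hT=n)\le1/(A\Pi(n))$ for $n<H$. Hence $\PFA(\hT)\le H/A+\Pi(H)\le\alpha$.
\end{proof}

Under the conditions of Section~\ref{sec:problem} the procedure runs in polynomial time.
Put $L_*=N(H+n_0)L$, so that $\sum_j\ell_j^2\|a_j\|^2\le L_*$ in every window.
The Hessian of the objective in \eqref{G} lies between $I$ and $(1+L_*)I$, and the gradient at $z=y$ has norm at
most $\sqrt{NL_*}$. Gradient descent therefore finds the minimum to within $1$ in $O((1+L_*)\log(2+NL_*))$ steps.
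Each step takes $O(N^2)$ arithmetic operations and $O(N)$ one-dimensional integrals with respect to the $W_j$.
These are two-term sums when the shifts are known. Subtracting $1$ from the result gives a number in
$[G(y)-1,G(y)]$, and all proofs below allow $G$ in \eqref{Lhat} to be replaced by such a number.
There are fewer than $H=O(b)$ windows at each time, and the remaining work is linear algebra.

\subsection{The detection delay}

The next proposition, proved in the Appendix, compares $\hL$ with the exact mixture in a fixed sample.
It holds for any design $a_1,\dots,a_N$ that obeys the stated bound on the lengths.

\begin{proposition}\label{prop}
In the setting of Subsection~\ref{ssec:stat}, suppose that $\ell_j^2\|a_j\|^2\le Rb$ for all $j$, where $R\ge1$.
Let $\theta\sim W$ and $\Delta=\delta(3+|\log\delta|)$. Then, with an absolute constant $C_0$,
\begin{equation}\label{compare}
\Pb\Big\{\log\hL(cS+\xi)<\min\big(\kappa\log\Lambda(S+\xi),\,2b\big)-\Delta b\Big\}\le\frac{C_0R^2}{\delta^3b}.
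\end{equation}
\end{proposition}

Given $\varepsilon>0$, define
\[
\rho=(1+\varepsilon/3)^{-1/2},\qquad\beta=\frac{1-\rho^2}2,\qquad\tau=\frac\beta{1+\rho^2},
\]
and fix $\delta=\delta(\varepsilon)\in(0,1/3]$ so small that
\begin{equation}\label{delta}
\Delta+2\delta\le\tau\beta .
\end{equation}
The main theorem compares $\hT$ with an arbitrary competitor at each value of $\theta$.

\begin{theorem}\label{th:main}
Assume $\mb{CP}$, $\mb C_1$ and $\mb C_2$. Let $\varepsilon>0$ and $\kappa\in(0,1]$, and let $\hT$ be the procedure
\eqref{That} with $\delta=\delta(\varepsilon)$. There is a constant $C$, depending only on $\varepsilon$, $L$, $n_0$
and $\pi$, such that the following hold for all $N\ge1$ and $\alpha\in(0,1)$.

\noindent{\bf(i)} For every $T\in\Cc(\alpha^{1/\kappa})$,
\begin{equation}\label{main}
\int\Big[\ADD_\theta(\hT)-\big((1+\kappa/2)^2+\varepsilon\big)\ADD_\theta(T)\Big]^+W(\dd\theta)\le C .
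\end{equation}

\noindent{\bf(ii)} If $N\le\delta|\log\alpha|-2$, then \eqref{main} holds with the factor $1+\varepsilon$ for every
$T\in\Cc(\alpha)$.
\end{theorem}

\begin{proof}
(i) Since $\hT\le H$, we may assume that $b$ exceeds a constant depending on $\varepsilon,L,n_0,\pi$.
Let $c_1=c^2/\rho^2$, so that $c_1\le c^2+\varepsilon$, and let
\[
m=m(n)=\lceil c_1(n+n_0)\rceil+n_0 .
\]
We claim that if $\pi_k\ge e^{-\delta b}$ and $n\ge1$, then
\begin{equation}\label{claim}
\Pb_{k,\theta}(\hT>k+m)\le\Pb_{k,\theta}(T>k+n)+q_{k,n}(\theta),\qquad q_{k,n}\ge0,\quad
\int q_{k,n}\,\dd W\le\frac{C'}b,
\end{equation}
where $C'$ depends only on $\varepsilon,L,\mu$. If $k+m\ge H$, this holds with $q_{k,n}=0$. Assume that $k+m<H$.

\emph{Step 1: the level of the competitor.} We have $\psi(k)\le\delta b$ and $n\le\rho^2H$.
By \eqref{tail}, $\psi(k+n)\le(\delta+\rho^2+o(1))b$, uniformly in $k$ and $n$.
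Condition \eqref{delta} forces $\delta\le\beta/2$, so $x=b-\psi(k+n)$ lies in $[\beta b,b]$ for large $b$.
By \eqref{level},
\begin{equation}\label{xlevel}
\Pb_\infty(T\le k+n)\le e^{-b/\kappa+\psi(k+n)}\le e^{-x/\kappa}.
\end{equation}

\emph{Step 2: reduction to one window.} Let $S$, $\Lambda$ and $\hL$ correspond to the window $(k,m)$.
Put $J_0=J(k,n)$ and $J_1=J(k,m)/c_1$. Then $\rho S=J_1^{1/2}\theta$, and $J_0\preceq J_1$ by $\mb C_1$.
So $V=J_0^{1/2}J_1^{-1/2}$ is a contraction, and
$V(\rho S+\xi)+(I-VV^\top)^{1/2}\xi'$ has the law of the sufficient statistic $Y(k,n)$ under $\Pb_{k,\theta}$.
Hence there is $\varphi:\Rr^N\to[0,1]$ such that, for every $\theta\in\Rr^N$,
\[
\Pb_{k,\theta}(T\le k+n)=\Eb_\xi\,\varphi(\rho S+\xi)=\Eb_\xi\,\bar\varphi(S+\xi),\qquad
\bar\varphi(y)=\Eb\,\varphi\big(\rho y+\sqrt{1-\rho^2}\,\xi'\big).
\]
Nelson's hypercontractive inequality~\cite{Ne} states that $\|\bar\varphi\|_2\le\|\varphi\|_{1+\rho^2}$, the norms
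being taken under the standard normal law. Since $2/(1+\rho^2)=1+2\tau$, \eqref{xlevel} gives
\[
\Eb\,\bar\varphi(\xi)^2\le e^{-(1+2\tau)x/\kappa}.
\]

\emph{Step 3: comparison.} Let $\theta\sim W$. Let $\mathcal E_1=\{\kappa\log\Lambda(S+\xi)\le(1+\tau)x\}$, and let
$\mathcal E_2$ be the event in \eqref{compare}. By a change of measure and the Cauchy--Schwarz inequality,
\[
\Eb[\bar\varphi(S+\xi);\mathcal E_1]
=\Eb\big[\bar\varphi(\xi)\Lambda(\xi);\ \Lambda(\xi)\le e^{(1+\tau)x/\kappa}\big]
\le e^{-\tau x/(2\kappa)}\le e^{-\tau\beta b/2}.
\]
For large $b$ we have $\ell_j^2\|a_j\|^2\le(H+n_0)L\le Rb$ with $R=\max(1,2L/\mu)$.
Proposition~\ref{prop} then gives $\Pb(\mathcal E_2)\le C_0R^2/(\delta^3b)$.
Outside $\mathcal E_1\cup\mathcal E_2$, using $(1+\tau)x\le2b$ and \eqref{delta}, we get
\[
\log\hL(cS+\xi)\ge(1+\tau)x-\Delta b\ge x+2\delta b .
\]
It follows that $\pi_k\hL(cS+\xi)/\Pi(k+m)\ge e^{b+\delta b}\ge A$ for large $b$.
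Since $Y(k,m)$ has the law of $cS+\xi$, the probability $\Pb_{k,\theta}(\hT\le k+m)$ is at least the conditional
probability, given $\theta$, of the complement of $\mathcal E_1\cup\mathcal E_2$. This proves \eqref{claim} with
\[
q_{k,n}(\theta)=\Eb[\bar\varphi(S+\xi)\mb 1_{\mathcal E_1}\mid\theta]+\Pb(\mathcal E_2\mid\theta).
\]

\emph{Step 4: summation.} We have $m(n)\le c_1n+m_0$ with $m_0=(c_1+1)n_0+1$. If $\pi_k\ge e^{-\delta b}$, then
\begin{align*}
\Eb_{k,\theta}(\hT-k)^+&\le m_0+c_1+c_1\sum_{n\ge1}\Pb_{k,\theta}(\hT>k+m(n))\\
&\le m_0+c_1+c_1\Eb_{k,\theta}(T-k)^++c_1\sum_{n=1}^Hq_{k,n}(\theta).
\end{align*}
The $W$-integral of the last sum is at most $C'H/b$, which is bounded. The remaining values of $k$ contribute
at most $H^2e^{-\delta b}$ to $\ADD_\theta(\hT)$, because only $k<H$ contribute. This is also bounded.
Averaging over $k$ yields \eqref{main}.

(ii) Now $N\le r$. Hence $S\in U$ almost surely, $G=0$ and $M=0$, and $\hL$ does not change when all the $a_j$ are
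multiplied by the same constant. We may thus take the $a_j$ to be the columns of $J(k,m)^{1/2}$.
Since $\log\Lambda(y)\le\|y-Py\|^2/2$, \eqref{Lhat} gives
$\log\hL(y)\ge\min(\log\Lambda(y),2b)-\Delta b$ for every $y$.
So \eqref{compare} holds with $c$ and $\kappa$ both replaced by $1$, and the proof of (i) applies with these values.
\end{proof}

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{th:main} with $\kappa=1$, let $W'=W(\cdot\mid\mathcal A)$, where $W(\mathcal A)>0$. Then
\[
\ADD_{W'}(\hT)\le\Big(\frac94+\varepsilon\Big)\inf_{T\in\Cc(\alpha)}\ADD_{W'}(T)+\frac C{W(\mathcal A)} .
\]
\end{corollary}

\begin{proof}
Restrict the integral in \eqref{main} to $\mathcal A$, divide by $W(\mathcal A)$, and take the infimum over $T$.
\end{proof}

The choice $\mathcal A=\Rr^N$ gives \eqref{intro}. If $\mathcal A$ is the event that between $1$ and $K$ streams are
affected, $W'$ has the pattern weights $p_{\mathcal B}\propto\prod_{j\in\mathcal B}p_j$ that \cite{T18} uses for
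independent streams.

\section{Examples}\label{sec:ex}

In both examples $s_j\equiv1$, condition $\mb{CP}$ holds, and the $\theta_j$ are independent with arbitrary laws
on $[-\vartheta,\vartheta]$.

\subsection{Detection of signals in spatially correlated clutter}

Let the noise vectors be i.i.d.\ in time with covariance $\Sigma=\sigma^2I+\Sigma_c$. The first term is sensor
noise, and the clutter covariance $\Sigma_c$ is any positive semidefinite matrix.
Then $J(k,n)=n\Sigma^{-1}$ and $(\Sigma^{-1})_{jj}\le\sigma^{-2}$. Thus $\mb C_1$ and $\mb C_2$ hold with
$n_0=0$ and $L=4\vartheta^2/\sigma^2$. Inequality \eqref{intro} holds with a single constant for all $N$, all $\alpha$,
all $\Sigma_c$, and all probabilities $\Pb(\theta_j\ne0)$.

\subsection{Detection of signals in vector autoregressive noise}

Let $Z(t)=\Phi Z(t-1)+w(t)$, where $Z(0)=0$ and the $w(t)$ are i.i.d.\ $\Nc(0,\Sigma)$.
Assume that $\|\Sigma^{-1/2}\Phi\Sigma^{1/2}\|\le\varrho<1$. This is a cross-dependent counterpart of the
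autoregressive example in~\cite{T18}. The residual $X(t)-\Phi X(t-1)$ has mean $\theta$ at $t=k+1$ and mean
$(I-\Phi)\theta$ afterwards. Hence
\[
J(k,n)=\Sigma^{-1}+(n-1)J,\qquad J=(I-\Phi)^\top\Sigma^{-1}(I-\Phi).
\]
Since $(1-\varrho)^2\Sigma^{-1}\preceq J\preceq4\Sigma^{-1}$, Theorem~\ref{th:main} applies with
$n_0=\lceil(1-\varrho)^{-2}\rceil$ and $L=16\vartheta^2\max_j(\Sigma^{-1})_{jj}$.

\section{Discussion and remarks}\label{sec:disc}

1. Under $\mb{SP}$, the best factor attainable in polynomial time lies between $1+c_0$ and $9/4$.
We do not know its value. The constant $c_0$ is small, and the additive constant in Theorem~\ref{th:main} is large.
We have not tried to optimize either.

2. The loss can be moved from the delay to the false alarm exponent. For small $\kappa$,
Theorem~\ref{th:main}(i) shows that $\hT$ is nearly as fast as any procedure in $\Cc(\alpha^{1/\kappa})$.
A loss bounded away from one can therefore persist for all $\kappa$ only where the optimal delay is bounded
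or is sensitive to multiplying $|\log\alpha|$ by a constant.

3. No universal factor exists for general priors $W$ if there are pseudorandom generators of polynomial stretch
secure against circuits of polynomial size. Take white noise with $\Sigma=I$, $s_j\equiv1$, $b=\sqrt N$ and
$\theta_j=\pm\sigma/\sqrt N$, with signs generated from a seed of $\lfloor N^{1/4}\rfloor$ bits.
As in Step~2 of the proof of Theorem~\ref{th:lower}, the exact mixture has delay at most $(1+o(1))b/(\sigma^2/2+\mu)$.
For truly random signs the mixture likelihood ratio has second moment $\cosh^N(n\sigma^2/N)$, which is bounded
for $n=O(b)$. By \eqref{level} and the Cauchy--Schwarz inequality, every $T\in\Cc(\alpha)$ then stops by time
$k+(1-\varepsilon)b/\mu$ with probability $o(1)$. An efficient rule does the same for pseudorandom signs.
It thus loses the factor $1+\sigma^2/(2\mu)$, and $\sigma$ is arbitrary.

4. Theorem~\ref{th:main} controls the excess delay on average over $W$. It gives little information on an individual pattern
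of very small prior probability. Heavy-tailed priors of the change point, non-Gaussian noise and unknown covariances
are not covered.

\appendix
\section{Appendix: Auxiliary lemmas and proofs}

We use the notation of Subsection~\ref{ssec:stat} and three standard facts. Let $\gamma$ be the standard normal law.
\begin{itemize}
\item The Gibbs variational principle: $\log\int e^F\dd\mathsf Q=\sup_{\mathsf Q'}\{\int F\,\dd\mathsf Q'-\KL(\mathsf Q'\|\mathsf Q)\}$,
with equality for $\dd\mathsf Q'\propto e^F\dd\mathsf Q$.
\item Talagrand's inequality~\cite{Ta}: any law $\mathsf Q$ has a coupling $(Y,\xi)$ with $\gamma$ such that
$\Eb\|Y-\xi\|^2\le2\KL(\mathsf Q\|\gamma)$.
\item The Gaussian Poincar\'e inequality: $\Var F(\xi)\le\Eb\|\nabla F(\xi)\|^2$ for smooth $F$.
\end{itemize}

\begin{lemma}\label{lem:null}
$\Eb\,\hL(\xi)\le1$.
\end{lemma}

\begin{proof}
Jensen's inequality, applied to each term of \eqref{f}, gives $\Eb f(\xi)\le0$.
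This step involves only the marginal laws of the $\ip{g_j}\xi$, so their dependence plays no role.
We now use the duality argument of Bobkov and G\"otze~\cite{BG}. Let $\dd\mathsf Q\propto e^G\dd\gamma$, and take the
coupling in Talagrand's inequality. Since $G(Y)\le\kappa f(\xi)+\|Y-\xi\|^2/2$,
\[
\log\Eb e^{G(\xi)}=\Eb G(Y)-\KL(\mathsf Q\|\gamma)\le\kappa\,\Eb f(\xi)\le0 .
\]
The vector $\xi-P\xi$ is independent of $G(\xi)$, and $\Eb e^{(1-\delta)\|\xi-P\xi\|^2/2}=\delta^{-(\dim U)/2}$.
Hence $\Eb\Lambda_1(\xi)\le1$. A Gaussian integral gives $\Eb\Lambda_2(\xi)=1$.
\end{proof}

Split the energy of the projected signal into its diagonal and off-diagonal parts,
\[
\|PS\|^2=D+\Omega,\qquad D=\sum_ju_j^2\|g_j\|^2,\qquad\Omega=\sum_{i\ne j}u_iu_j\ip{g_i}{g_j},
\]
and let $\Lambda^\perp(y)=\int\exp\{\ip{PS}y-\|PS\|^2/2\}\,W(\dd\theta)$.

\begin{lemma}\label{lem:key}
For $\theta\sim W$,
\[
\Eb\exp\big\{\log\Lambda^\perp(S+\xi)+\Omega/2-G(cS+\xi)/\kappa\big\}\le1 .
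\]
\end{lemma}

\begin{proof}
Since $W$ is a product measure, $f(z)=\log\int e^{\ip{PS}z-D/2}\,\dd W$.
Let $W'$ be any law with $\KL(W'\|W)<\infty$, and put
\[
\bar s=\int PS\,\dd W',\qquad t=\frac12\int D\,\dd W'+\KL(W'\|W).
\]
By the Gibbs principle, $f(z)\ge\ip{\bar s}z-t$ for all $z$. Substituting this in \eqref{G} and minimizing over $z$ gives
\[
G(y')/\kappa\ge\ip{\bar s}{y'}-\kappa\|\bar s\|^2/2-t\qquad\text{for all }y'.
\]
At $y'=y+\kappa\bar s/2$ the quadratic term cancels. Since $G$ is convex and $G=G\circ P$, Jensen's inequality yields
\[
\frac1\kappa\int G(y+\kappa S/2)\,\dd W'\ge\frac1\kappa G(y+\kappa\bar s/2)\ge\ip{\bar s}y-t .
\]
This holds for every $W'$. A second use of the Gibbs principle shows that, for every $y$,
\begin{equation}\label{pointwise}
\int\exp\big\{\ip{PS}y-D/2-G(y+\kappa S/2)/\kappa\big\}\,\dd W\le1 .
\end{equation}

Now write $y=S+\xi$, so that $cS+\xi=y+\kappa S/2$. The random variable in the lemma is a function of
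$(\theta,Py)$. Given $\theta$, the density of $Py$ with respect to the law of $P\xi$ is
$\exp\{\ip{PS}y-(D+\Omega)/2\}$. The expectation in the lemma therefore equals
\[
\Eb\Big[\Lambda^\perp(\xi)\int\exp\big\{\ip{PS}\xi-D/2-G(\xi+\kappa S/2)/\kappa\big\}\,\dd W\Big].
\]
By \eqref{pointwise} this is at most $\Eb\Lambda^\perp(\xi)=1$.
\end{proof}

The term $\Omega$ is harmful only when it is negative, that is, when the contributions of different streams cancel.
The next lemma shows that a large cancellation is unlikely unless the quadratic statistic $\Lambda_2$ already detects
the signal. Its second step uses the characteristic function method for concentration functions; see Hal\'asz~\cite{Ha}.

\begin{lemma}\label{lem:cancel}
Under the conditions of Proposition~\ref{prop}, with an absolute constant $C_1$,
\[
\Pb\{\Omega<-3\delta b,\ S^\top MS\le16b\}\le\frac{C_1R^2}{\delta^2r}.
\]
\end{lemma}

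\begin{proof}
If $\Gamma$ has rank at most $r$, then $\Omega=0$. Otherwise put $w_j=M^{1/2}a_j/\sqrt{Rb}$ and
$\sigma=\lambda/(Rb)$. By \eqref{M},
\[
\ell_j^2\|w_j\|^2\le1,\qquad\sum_jv_jw_jw_j^\top\preceq\sigma I,\qquad\sum_jv_j\|w_j\|^2=\sigma r .
\]

\emph{Step 1: three groups of streams.} Each term $v_j\|w_j\|^2$ is at most $\sigma$, and $r\ge12$.
A greedy choice therefore splits $\{1,\dots,N\}$ into sets $I_1,I_2,I_3$ with
$\sum_{j\in I_l}v_j\|w_j\|^2\ge\sigma r/4$ for each $l$. Assign each pair $\{i,j\}$ to the first set that contains
neither index. This gives a decomposition $\Omega=\Omega_1+\Omega_2+\Omega_3$ in which $\Omega_l$ does not depend on
$(\theta_j)_{j\in I_l}$. The products $u_iu_j$ for distinct pairs are orthogonal, so
\[
\Eb\Omega_l^2\le2\sum_{i\ne j}v_iv_j\ip{g_i}{g_j}^2\le2\|P\Gamma P\|_F^2\le2\lambda^2r .
\]
By Chebyshev's inequality,
\begin{equation}\label{cheb}
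\Pb(\Omega_l<-\delta b)\le\min\big(1,\ 2R^2\sigma^2r/\delta^2\big).
\end{equation}

\emph{Step 2: a small-ball estimate.} Fix $l$. Let $\tilde u_j$ be the difference of two independent copies of
$\theta_j$, and put
\[
F(\zeta)=\sum_{j\in I_l}\Eb\big[1-\cos(\tilde u_j\ip\zeta{w_j})\big],\qquad\zeta\in\Rr^N .
\]
We use $e^{-\|v\|^2/2}=\Eb e^{\mathrm i\ip\xi v}$ and $|\Eb e^{\mathrm it\theta_j}|^2=1-\Eb[1-\cos(t\tilde u_j)]$.
For every fixed vector $z$ they give
\[
\Pb\Big\{\Big\|z+\sum_{j\in I_l}\theta_jw_j\Big\|^2\le16\Big\}
\le e^8\,\Eb\exp\Big\{-\frac12\Big\|z+\sum_{j\in I_l}\theta_jw_j\Big\|^2\Big\}\le e^8\,\Eb e^{-F(\xi)/2}.
\]
Since $1-e^{-t/2}\ge t/3$ on $[0,1]$ and $\Eb\tilde u_j^2=2v_j$,
\[
\Eb F(\xi)=\sum_{j\in I_l}\Eb\big[1-e^{-\tilde u_j^2\|w_j\|^2/2}\big]\ge\sigma r/6 .
\]
For a unit vector $\mb n$, the Cauchy--Schwarz inequality and $\sin^2t\le2(1-\cos t)$ give
\[
\ip{\nabla F(\zeta)}{\mb n}^2\le2F(\zeta)\sum_j2v_j\ip{w_j}{\mb n}^2\le4\sigma F(\zeta).
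\]
The Poincar\'e inequality now yields $\Var F(\xi)\le4\sigma\,\Eb F(\xi)$. Hence $F(\xi)<\Eb F(\xi)/2$ has probability at most
$16\sigma/\Eb F(\xi)\le96/r$. As $S^\top MS\le16b$ implies $\|\sum_j\theta_jw_j\|^2\le16$, we conclude that
\begin{equation}\label{ball}
\Pb\big\{S^\top MS\le16b\mid\theta_j,\ j\notin I_l\big\}\le e^8\big(e^{-\sigma r/24}+96/r\big).
\end{equation}

\emph{Step 3: conclusion.} If $\Omega<-3\delta b$, then $\Omega_l<-\delta b$ for some $l$. The latter event is determined by
the variables on which \eqref{ball} conditions, so \eqref{cheb} and \eqref{ball} may be multiplied.
The probability in the lemma is thus at most
\[
3e^8\Big(\frac{2R^2}{\delta^2r}(\sigma r)^2e^{-\sigma r/24}+\frac{96}r\Big).
\]
The function $t^2e^{-t/24}$ is bounded on $[0,\infty)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $y=cS+\xi$, and let the subscript $U$ denote projection onto $U$.

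First condition on a value of $\theta$ with $S^\top MS>16b$, and put $q=c^2S^\top MS$.
The variable $y^\top My-\tr M$ has mean $q$ and variance $4c^2S^\top M^2S+2\tr M^2\le4q+2r\le5q$.
It is therefore at least $3q/4\ge12b$, except with probability at most $80/q\le5/b$.
Since $\log(1-t)\ge-t-t^2$ on $[0,1/2]$,
\[
\log\Lambda_2(y)\ge(y^\top My-\tr M)/4-r/8 .
\]
So $\log\hL(y)\ge3b-r/8-\log2\ge2b$ with conditional probability at least $1-5/b$.

It remains to treat the event $S^\top MS\le16b$. Consider the three inequalities
\begin{equation}\label{good}
\Omega\ge-3\delta b,\qquad G(y)/\kappa\ge\log\Lambda^\perp(S+\xi)+\Omega/2-\delta b,\qquad\|\xi_U\|^2\le2\delta b .
\end{equation}
By Lemma~\ref{lem:cancel}, the first fails on this event with probability at most $C_1R^2/(\delta^2r)$.
By Lemma~\ref{lem:key} and Markov's inequality, the second fails with probability at most $e^{-\delta b}$.
By Chebyshev's inequality, the third fails with probability at most $2/(\delta b)$.
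Since $r\ge\delta b/2$, all exceptional probabilities sum to at most $C_0R^2/(\delta^3b)$.

Suppose that \eqref{good} holds. The bound $\ip{S_U}{z}-\|S_U\|^2/2\le\|z_U\|^2/2$ gives, for every $z$,
\[
\log\Lambda(z)\le\|z_U\|^2/2+\log\Lambda^\perp(z).
\]
We have $S+\xi=c^{-1}y+(1-c^{-1})\xi$, with $\kappa/c\le2/3\le1-\delta$ and $\kappa(1-c^{-1})\le1/3$. By convexity,
\[
\frac\kappa2\|(S+\xi)_U\|^2\le\frac{1-\delta}2\|y_U\|^2+\frac{\delta b}3 .
\]
Also $\kappa\log\Lambda^\perp(S+\xi)\le G(y)+5\delta b/2$ by \eqref{good}. Adding these bounds and using
$\dim U\le\delta b$, we obtain
\[
\log\Lambda_1(y)\ge\kappa\log\Lambda(S+\xi)-\Big(\frac{17}6+\frac{|\log\delta|}2\Big)\delta b .
\]
Passing from $\Lambda_1$ to $\hL$ costs $\log2$, and computing $G$ approximately costs at most $1$.
Since $1+\log2\le\delta b/6$, it follows that $\log\hL(y)\ge\kappa\log\Lambda(S+\xi)-\Delta b$.
\end{proof}

\end{document}
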